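\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\OPT{\mathrm{OPT}}
\def\sh{\overline}

\begin{document}

\title{\bf The Exact Approximation Ratio of\\ Shifted Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em shifted combinatorial optimization} one chooses $n$ members of an independence system, presented by a linear optimization oracle, so as to maximize a separable function of their sum. Kouteck\'y, Levin, Meesum and Onn gave an approximation ratio of order $1/\log n$. We give a deterministic polynomial time algorithm whose ratio is exactly the best possible for every $n$. This ratio is the value of a game on the partitions of $n$, and we find it in closed form for $n\leq5$ and for all sufficiently large $n$. We also show that over $k$-systems, which include matroids and matchings, the ratio need not depend on $n$: it is possible to achieve $1/(k+2)$, and impossible to beat $1/k$.

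\vskip.2cm
\noindent{\bf Keywords:} combinatorial optimization, independence system, approximation algorithms, oracle complexity, integer partitions, matroid, matching.
\end{abstract}

\section{Introduction}

A linear combinatorial optimization problem asks for one member $s$ of a set $S\subseteq\{0,1\}^d$ that maximizes a weight $ws$. Its shifted version asks for $n$ members at once. Write $S^n$ for the $d\times n$ matrices $x$ whose columns $x^1,\dots,x^n$ belong to $S$. Sorting every row of $x$ into nonincreasing order gives its {\em shift} $\sh x$.

\vskip.2cm\noindent{\bf Shifted Combinatorial Optimization (SCO).}
For $S\subseteq\{0,1\}^d$ and $c\in\Z^{d\times n}$, find
$$\OPT\ :=\ \max\{c\sh x\ :\ x\in S^n\}\ .$$

Throughout, $n\geq2$ and $S$ is an {\em independence system}, that is, it is nonempty and closed under changing ones to zeros. It is accessed through a {\em linear optimization oracle}, which answers a query $w\in\Z^d$ with a maximizer of $ws$ over $S$. We write $|x|$ for the number of ones in a binary vector or matrix, and put $H_n:=\sum_{t=1}^n\frac1t$ and $q:=1-\frac1n$.

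The objective depends only on the {\em congestions} $m(i,x):=\sum_jx_{i,j}$, so SCO is welfare maximization in a symmetric congestion game with $n$ players and arbitrary profits. Define
$$f_i(m):=\max_{0\leq\ell\leq m}\ \sum_{j=1}^{\ell}c_{i,j}\ ,\qquad F(x):=\sum_{i=1}^df_i(m(i,x))\ .$$
Each $f_i$ is nondecreasing, $f_i(0)=0$, and $c\sh x\leq F(x)$. Deleting ones from each row of $x\in S^n$ until the maximizing number $\ell$ remains gives $y\in S^n$ with $c\sh y=F(x)$. This is the {\em cleaning procedure} of \cite{KLMO}. Hence $\OPT$ is the maximum of $F$ over $S^n$, and we work with $F$ from now on.

When $c$ is {\em shifted}, meaning $c=\sh c$, the problem can be solved exactly over totally unimodular systems \cite{KOS} and over matroids \cite{LO}. Its parameterized complexity is the subject of \cite{GHKO}. Approximation over general independence systems was taken up by Kouteck\'y, Levin, Meesum and Onn \cite{KLMO}. They obtained the ratio $1-q^n$ for shifted $c$, and the ratio
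\begin{equation}\label{old}
\frac{1-q^n}{4\lceil\log_2n\rceil+8}
\end{equation}
for arbitrary $c$, which they raised to $\frac35,\frac{19}{42},\frac{2625}{6692}$ for $n=2,3,4$. These are the best published guarantees for the general problem that we know of.

Three other lines of work are close to ours. For explicit set families and concave profits, Barman, Fawzi and Ferm\'e \cite{BFF}, extending \cite{BFGG}, found tight ratios by rounding a concave relaxation. We follow their plan, but without concavity the rounding must also decide how often to repeat each chosen set. Lower bounds that hide good solutions from a linear optimization oracle were proved for other objectives in \cite{LOW,BZ}. Finally, if $S$ consists of the matchings of a bipartite graph and each row of $c$ has one nonzero entry, then SCO is a demand matching problem, for which constant ratios are known \cite{SV,Par,GP}.

We now define the ratio that turns out to be optimal. Let $\lambda$ be a partition of the integer $n$, and let $N_t=N_t(\lambda)$ be the number of its parts that are at least $t$. Thus $N_1$ is the number of parts and $\sum_tN_t=n$. Select each part independently with probability $p$, and let $P_\lambda(t,p)$ be the probability that the selected parts sum to at least $t$. A {\em type} is a pair $(t,p)$ with $t\in\{1,\dots,n\}$ and $0\leq p\leq t/n$. Put
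$$R_\lambda(t,p):=\frac{t}{np}\,P_\lambda(t,p)\ .$$
This is a polynomial in $p$, whose value at $p=0$ is $tN_t/n$. For a probability distribution $\mu$ on the partitions of $n$ define
$$\rho(\mu):=\min_{(t,p)}\ \E_{\lambda\sim\mu}R_\lambda(t,p)\ ,\qquad\alpha_n:=\max_\mu\rho(\mu)\ ,$$
where the minimum is over all types. Both extrema exist by compactness. The closed form is
\begin{equation}\label{formula}
\gamma_n:=\min_{1\leq h\leq(n+3)/2}\gamma_{n,h}\ ,\qquad
\gamma_{n,h}:=\frac{1-\frac hn\,q^h}{1+\sum_{t=2}^n\frac1t\,q^{\min\{h,\,n+1-t\}}}\qquad(h\in\Z)\ .
\end{equation}

Recall also that $S$ is a {\em $k$-system} if, inside any subset of the ground set, the sizes of the maximal independent sets are within a factor $k$ of each other. Matroids are $1$-systems, the matchings of any graph form a $2$-system, and an intersection of $k$ matroids is a $k$-system.

\vskip.2cm
The results appear in the following order, each with a full statement in its own section. Section \ref{complexity} gives unconditional limits on approximation.

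\vskip.2cm\noindent{\bf Theorem \ref{hardness}.}
For each fixed $n$, every ratio above $\alpha_n$ requires exponentially many queries. The same holds above $1-q^n$ for shifted $c$, and, for suitable $n$, above $1/k$ for $k$-systems.

\vskip.2cm
Section \ref{constant} replaces \eqref{old} by a constant for $k$-systems.

\vskip.2cm\noindent{\bf Theorem \ref{ksystem}.}
SCO with any $c$ over any $k$-system has a polynomial time approximation with ratio $1/(k+2)$, whatever the value of $n$.

\vskip.2cm
Section \ref{optimal} contains the main result.

\vskip.2cm\noindent{\bf Theorem \ref{main}.}
SCO with any $c$ over any independence system has a polynomial time approximation with ratio exactly $\alpha_n$. For all sufficiently large $n$ we have $\alpha_n=\gamma_n$.

\vskip.2cm
Section \ref{small} shows that $\alpha_n=\gamma_n$ also for $n=2,3,4,5$, where the values are $\frac35,\frac{19}{39},\frac{25}{58},\frac{573}{1445}$. Section \ref{remarks} records what remains open.

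\section{The oracle complexity of shifting}\label{complexity}

In this section algorithms may be randomized and only their queries are counted. An algorithm outputs a binary $d\times n$ matrix, and an infeasible output has value zero. We enforce a query budget by stopping an algorithm that would exceed it, with output $0$. The system {\em generated} by a set of binary vectors is the smallest independence system containing it.

Our first lemma says that a planted solution cannot be found if each of its columns, taken alone, looks like one of many decoys.

\begin{lemma}\label{hide}
Fix $c$ and an independence system $U\subseteq\{0,1\}^d$. Let $o$ be a random binary $d\times n$ matrix whose columns all have the same distribution $\pi$. Let the {\em decoys} $s^1,\dots,s^M$ be drawn from $\pi$, independently of each other and of $o$. Let $S_0$ be generated by $U$ and the decoys, and let $S_1$ be generated by $S_0$ and the columns of $o$. Then $S_1$ has an oracle for which any algorithm making at most $Q$ queries outputs a member of $S_1^n\setminus S_0^n$ with probability at most $n(Q+n)/(M+1)$.
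\end{lemma}
\begin{proof}
For a list $L$ of binary vectors define an oracle as follows. On query $w$, let $w^+$ be the positive part of $w$, and {\em pick} the lexicographically first maximizer of $w^+s$ over $U\cup L$. Return it after zeroing the coordinates with $w_i\leq0$. This is a linear optimization oracle for the system generated by $U\cup L$.

Fix the random bits of the algorithm, and make it finish by querying the $n$ columns of its output. The {\em trace} of $L$ is the sequence of vectors picked when it runs with the oracle of $L$. Call a position of $L$ {\em essential} if deleting that entry changes the trace. By induction on the queries, an essential position holds the only copy of a vector in the trace. So there are at most $Q+n$ essential positions. For each $j$, the entries of $(s^1,\dots,s^M,o^j)$ are independent and identically distributed. By symmetry, the last position is essential with probability at most $(Q+n)/(M+1)$.

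Suppose this happens for no $j$. Then no $o^j$ is preferred to the picked vector at any query of the run on $(s^1,\dots,s^M)$. Hence $(s^1,\dots,s^M,o^1,\dots,o^n)$ has the same trace, and this trace lies in $S_0$. If an output column $x^j$ is in $S_1$, then the vector picked on the query $x^j$ dominates $x^j$, and so $x^j\in S_0$.
\end{proof}

The instances below contrast a correlated cover with independent random sets, an idea that goes back to Feige's partition systems \cite{Fei}. Call a ratio $\alpha$ {\em unbeatable up to $\varepsilon$} on a class of instances if the following holds for some $\delta>0$ and infinitely many $d$. Every algorithm making at most $2^{\delta d}$ queries has expected value at most $(\alpha+\varepsilon)\OPT$ on some instance of the class with $d$ elements and $\OPT>0$.

\begin{theorem}\label{hardness}
For every $\varepsilon>0$ the following ratios are unbeatable up to $\varepsilon$.
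\begin{enumerate}
\item The ratio $\alpha_n$ on instances with $n$ columns, for each fixed $n$.
\item The ratio $1-q^n$ on instances with $n$ columns and shifted $c$, for each fixed $n$.
\item The ratio $1/k$ on $k$-systems, for each integer $k\geq2$ and some $n=n(k,\varepsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
All parts use one construction. Take a finite list of types $(t_e,p_e)$ with $p_e>0$, and rational weights $w_e\geq0$. The ground set has $D$ copies of each entry $e$, and $D\to\infty$. For a copy $i$ of $e$ put $c_{i,t_e}:=w_e$, with zeros in the rest of the row. Scaling $c$ to an integer matrix changes no ratio, so we leave it rational.

Under $\pi$ the coordinates are independent, and a copy of $e$ is $1$ with probability $p_e$. The rows of $o$ are independent. With probability $np_e/t_e$ the row of a copy of $e$ has ones in a uniformly random set of $t_e$ columns, and otherwise it is zero. Each column of $o$ has distribution $\pi$, and
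$$\E F(o)\ =\ D\sum_ew_e\,np_e/t_e\ .$$

Fix a small $\eta>0$. By Hoeffding's inequality, a sum of $d=O(D)$ independent bounded variables is within $\eta D$ of its mean except with probability $e^{-\Omega(D)}$. Take $M:=\lceil2^{2\delta d}\rceil$, with $\delta$ so small that a union bound over $O((M+1)^n)$ such sums still gives failure probability $o(1)$. For $Q\leq2^{\delta d}$ the probability in Lemma \ref{hide} is $o(1)$ as well.

\vskip.2cm\noindent{\em Part 1.}
By uniform continuity there is a finite set of types with rational $p_e>0$ such that $\max_\mu\min_e\E_\mu R_\lambda(t_e,p_e)\leq\alpha_n+\eta$. The minimax theorem for this rational matrix game gives a rational probability vector $\omega$ with
$$\sum_e\omega_eR_\lambda(t_e,p_e)\ \leq\ \alpha_n+\eta\qquad\mbox{for every partition }\lambda\ .$$
Put $w_e:=\omega_et_e/(np_e)$ and $U:=\{0\}$, so that $\E F(o)=D$. Fix $n$ indices of decoys, with repetitions allowed, and let $\lambda$ be the partition formed by their multiplicities. The matrix $y$ of these decoys has independent rows, and
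$$\E F(y)\ =\ D\sum_ew_eP_\lambda(t_e,p_e)\ \leq\ (\alpha_n+\eta)D\ .$$
Since $F$ is monotone, with probability $1-o(1)$ we have $F(o)\geq(1-\eta)D$ and $F\leq(\alpha_n+2\eta)D$ on all of $S_0^n$. By Lemma \ref{hide} and averaging, there is an outcome with both properties on which the algorithm outputs a member of $S_1^n\setminus S_0^n$ with probability $o(1)$. Its expected ratio on this $S_1$ is at most $(\alpha_n+2\eta)/(1-\eta)+o(1)$.

\vskip.2cm\noindent{\em Part 2.}
Repeat the argument with the single type $(1,\frac1n)$. Then $c$ is shifted, and $R_\lambda(1,\frac1n)=1-q^{N_1}\leq1-q^n$ for every $\lambda$.

\vskip.2cm\noindent{\em Part 3.}
Let $1/\eta\geq2$ be an integer. Put $t_\ell:=\eta^{-2(\ell-1)}$ for $\ell=1,\dots,k$, and $n:=t_k$. Choose $p\leq\eta/(kn^2)$ with $1/p$ an integer. For each $\ell$ the list has $1/p$ entries of type $(t_\ell,p)$ and weight $t_\ell/n$. Then $\E F(o)=kD$, and a vector drawn from $\pi$ has $kD$ ones in expectation.

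Let $U$ consist of all vectors with at most $r:=\lceil(1+\eta)D\rceil$ ones. With probability $1-o(1)$ no member of $S_1$ has more than $kr$ ones. In that case every maximal independent subset of a set $X$ has size between $\min\{|X|,r\}$ and $\min\{|X|,kr\}$, so $S_1$ is a $k$-system.

To bound $F$ on $S_0^n$ it suffices to consider a matrix with $n'$ decoy columns and $n-n'$ columns from $U$. Let $y$ and $z$ be the congestions that the two groups put on an element. Define $\phi_t(y):=\min\{y,t\}$ if $y\geq\eta t$, and $\phi_t(y):=0$ otherwise. Then
$$y+z\geq t\quad\Longrightarrow\quad t\ \leq\ \phi_t(y)+\frac z{1-\eta}\ .$$
So an element of type $(t,p)$ earns at most $\frac1n\left(\phi_t(y)+\frac z{1-\eta}\right)$. The terms in $z$ add up to at most $\frac{n-n'}n\cdot\frac r{1-\eta}$.

For an integer $y\geq1$, taking the largest $\ell$ with $\eta t_\ell\leq y$ shows that
$$\phi_{t_1}(y)+\cdots+\phi_{t_k}(y)\ \leq\ y+2\eta^2t_\ell\ \leq\ (1+2\eta)y\ .$$
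Fix the indices of the decoys, with multiplicities $\lambda_j$ summing to $n'$. An element lies in decoys with two different indices among these with probability at most $n^2p^2$. Hence the terms in $y$ have total expectation at most
$$\frac Dn\sum_{\ell=1}^k\Big(\sum_j\phi_{t_\ell}(\lambda_j)+n^3p\Big)\ \leq\ D\Big((1+2\eta)\frac{n'}n+\eta\Big)\ .$$
Thus with probability $1-o(1)$ we have $F\leq(1+O(\eta))D$ on $S_0^n$, while $F(o)\geq(k-\eta)D$. The proof ends as in Part 1.
\end{proof}

Part 2 shows that the algorithm of \cite{KLMO} for shifted $c$ is optimal for each $n$.

\section{Constant approximation over $k$-systems}\label{constant}

We combine the greedy analysis for $k$-systems \cite{Jen,KH} with the familiar knapsack device of comparing a density greedy solution with a second, simple solution.

Let $u\in S$ and $u_i=0$. Say that $u$ is {\em free} for $i$ if setting $u_i$ to $1$ keeps it in $S$, and that $u$ {\em blocks} $i$ otherwise. One query decides which holds, since a binary vector $v$ is in $S$ if and only if $\max_{s\in S}vs=|v|$.

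\begin{lemma}\label{block}
If $S$ is a $k$-system and $u,s\in S$, then $u$ blocks at most $k|u|$ elements of the support of $s$.
\end{lemma}
\begin{proof}
These elements form an independent set $B$. The support of $u$ is a maximal independent subset of its union with $B$, so $|B|\leq k|u|$.
\end{proof}

A {\em move} at $x\in S^n$ adds an element $i$ to $\ell\geq1$ columns that are free for it. Its {\em density} is $\big(f_i(m(i,x)+\ell)-f_i(m(i,x))\big)/\ell$, which depends only on $i$ and $\ell$. The {\em greedy procedure} starts at $x=0$ and makes a move of greatest density for as long as a move exists. It makes at most $dn$ moves.

\begin{lemma}\label{density}
The densities of the moves made by the greedy procedure are nonincreasing.
\end{lemma}
\begin{proof}
Consider two consecutive moves. If they add different elements, the second was available before the first. If they add the same element, their union was available before the first, and its density is a weighted average of the two. In either case the claim follows from the choice of the first move.
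\end{proof}

\begin{theorem}\label{ksystem}
For any $c\in\Z^{d\times n}$ and any $k$-system $S\subseteq\{0,1\}^d$ given by a linear optimization oracle, one can compute in deterministic polynomial time a matrix $y\in S^n$ with
$$c\sh y\ \geq\ \frac1{k+2}\cdot\OPT\ .$$
\end{theorem}
\begin{proof}
Let $x$ be the greedy solution. Let $s$ maximize $\sum_if_i(n)s_i$ over $S$, and let $x'$ consist of $n$ copies of $s$. We clean the better of $x$ and $x'$, so it suffices to prove
\begin{equation}\label{twosolutions}
\OPT\ \leq\ (k+1)F(x)+F(x')\ .
\end{equation}

For $\theta>0$ let $x(\theta)$ be the matrix reached after all greedy moves of density at least $\theta$. By Lemma \ref{density} these are the initial moves, and no move of density at least $\theta$ is available at $x(\theta)$. Also, $F(x)=\int_0^\infty|x(\theta)|\,d\theta$.

Let $o$ maximize $F$, and put $m_i:=m(i,o)$ and $\Delta_i:=f_i(m_i)-f_i(m(i,x))$. Let $I:=\{i:\Delta_i>0\}$. Suppose $i\in I$ and $\theta\leq\Delta_i/m_i$. A move raising the congestion of $i$ in $x(\theta)$ to $m_i$ would have density at least $\theta$. So fewer than $m_i-m(i,x(\theta))$ columns of $x(\theta)$ are free for $i$, and more than $n-m_i$ columns block it. Summing Lemma \ref{block} over all pairs of a column of $x(\theta)$ and a column of $o$ gives
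$$\sum_{i\in I:\ \theta\leq\Delta_i/m_i}m_i(n-m_i)\ \leq\ nk\,|x(\theta)|\ .$$
Integrating over $\theta$, we obtain $\sum_{i\in I}\Delta_i(1-\frac{m_i}n)\leq kF(x)$. On the other hand,
$$\sum_{i\in I}\Delta_i\frac{m_i}n\ \leq\ \frac1n\sum_{j=1}^n\sum_{i=1}^df_i(n)\,o_{i,j}\ \leq\ F(x')\ .$$
Since $\OPT\leq F(x)+\sum_{i\in I}\Delta_i$, inequality \eqref{twosolutions} follows.
\end{proof}

In particular, for arbitrary $c$ and $n$ the ratio is $\frac13$ over matroids and $\frac14$ over matchings in general graphs.

\section{Optimal approximation of shifting}\label{optimal}

We first show that any distribution $\mu$ yields the ratio $\rho(\mu)$. As the number of partitions of $n$ is superpolynomial, we then construct an exactly optimal distribution of small support.

\subsection{The rounding procedure}

\begin{lemma}\label{round}
Given $c$, an oracle for $S$, and a list $\Lambda$ of partitions of $n$, one can compute in deterministic polynomial time a matrix $y\in S^n$ such that $c\sh y\geq\rho(\mu)\cdot\OPT$ for every distribution $\mu$ supported on $\Lambda$.
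\end{lemma}
\begin{proof}
Put $a_{i,t}:=f_i(t)-f_i(t-1)\geq0$ and consider the linear program
$$\max\Big\{\sum_{i,t}a_{i,t}z_{i,t}\ :\ p\in\mathrm{conv}(S),\ \ 0\leq z_{i,t}\leq1,\ \ tz_{i,t}\leq np_i\Big\}\ .$$
Its value is at least $\OPT$: given $o\in S^n$, let $p$ be the average of its columns and let $z_{i,t}$ indicate that $m(i,o)\geq t$. For rational polyhedra of known facet complexity, optimization and separation are polynomial time equivalent \cite[Theorem 6.4.9]{GLS}. So the oracle gives separation over $\mathrm{conv}(S)$, hence over the feasible region of the program, and we can find an optimal $p$. It satisfies $\sum_{i,t}a_{i,t}\min\{1,np_i/t\}\geq\OPT$.

Let $\lambda=(\lambda_1,\dots,\lambda_K)\in\Lambda$. For $v^1,\dots,v^K\in[0,1]^d$ define
$$\Phi(v^1,\dots,v^K)\ :=\ \sum_{i=1}^d\E f_i\Big(\sum_{j=1}^K\lambda_jB_{i,j}\Big)\ ,$$
where the $B_{i,j}$ are independent Bernoulli variables with means $v^j_i$. The function $\Phi$ is affine in each $v^j$, and can be evaluated exactly by dynamic programming over the partial sums. Start with all $v^j$ equal to $p$. For $j=1,\dots,K$, use the oracle to replace $v^j$ by a vector $s^j\in S$ that maximizes $\Phi$ with the other arguments fixed. Since $p\in\mathrm{conv}(S)$, no replacement decreases $\Phi$. The matrix $x_\lambda$ with $\lambda_j$ copies of each $s^j$ therefore satisfies
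$$F(x_\lambda)\ =\ \Phi(s^1,\dots,s^K)\ \geq\ \Phi(p,\dots,p)\ =\ \sum_{i,t}a_{i,t}P_\lambda(t,p_i)\ .$$
Since $P_\lambda$ is nondecreasing in its second argument,
$$\E_\mu P_\lambda(t,p_i)\ \geq\ \E_\mu P_\lambda(t,\min\{p_i,t/n\})\ \geq\ \rho(\mu)\min\{1,np_i/t\}\ .$$
Thus $\E_\mu F(x_\lambda)\geq\rho(\mu)\OPT$, and we return the result of cleaning the best $x_\lambda$.
\end{proof}

\subsection{An upper bound on the ratio}

A {\em hook} is a partition with at most one part larger than $1$.

\begin{lemma}\label{upper}
For every integer $1\leq h\leq(n+3)/2$ and every partition $\lambda$ of $n$,
\begin{equation}\label{dual}
1-q^{N_1}+\frac1n\sum_{t=2}^nq^{\min\{h,\,n+1-t\}}N_t\ \leq\ 1-\frac hn\,q^h\ .
\end{equation}
Equality holds if $N_1\in\{h,h+1\}$, and if $\lambda$ is a hook with $N_1<h$. Moreover, $\alpha_n\leq\gamma_n$ for all $n$.
\end{lemma}
\begin{proof}
Note that $h\leq n$. Since $\sum_{t\geq2}N_t=n-N_1$, the left side multiplied by $n$ is
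$$nq^h+\sum_{j=0}^{N_1-1}(q^j-q^h)+\sum_{j=1}^{h-1}(q^j-q^h)N_{n+1-j}\ ,$$
while the right side multiplied by $n$ is $nq^h+\sum_{j=0}^{h-1}(q^j-q^h)$. For $1\leq j<h$ we have $n+1-j>n/2$. So $N_{n+1-j}\leq1$, and $N_{n+1-j}=1$ forces $N_1\leq j$. Hence each positive term $q^j-q^h$ occurs at most once on the left, which proves \eqref{dual}. In the two stated cases each positive term occurs exactly once and no negative term occurs.

For an optimal $\mu$, the types $(1,\frac1n)$ and $(t,0)$ give $\E(1-q^{N_1})\geq\alpha_n$ and $\E N_t/n\geq\alpha_n/t$. Taking expectations in \eqref{dual} gives $\alpha_n\leq\gamma_{n,h}$.
\end{proof}

\begin{lemma}\label{asymptotic}
We have $1/\gamma_n=H_n+\frac1{2H_n}+O(H_n^{-2})$.
\end{lemma}
\begin{proof}
Put $\kappa:=h/n\leq1$ and $\psi:=q^{-h}-1-\kappa$. The denominator of $\gamma_{n,h}$ is
$$1+q^h(H_n-1)+\sum_{j=1}^{h-1}\frac{q^j-q^h}{n+1-j}\ ,$$
and the last sum lies in $[0,2\kappa^2]$. Multiplying numerator and denominator by $q^{-h}\leq4$ gives
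$$\frac1{\gamma_{n,h}}\ =\ H_n+\frac{\kappa-(H_n-1)\psi+O(\kappa^2)}{1+\psi}\ .$$
Since $q^{-h}\geq e^\kappa$, we have $\psi\geq\kappa^2/2$. So for large $n$ the last numerator, and with it the fraction, is at most $\max_\kappa\{\kappa-(H_n-O(1))\kappa^2/2\}=\frac1{2H_n}+O(H_n^{-2})$. Since $\psi=\kappa^2/2+O(\kappa^3+1/n)$, the choice $h=\lceil n/H_n\rceil$ attains this estimate.
\end{proof}

\subsection{The scheduling procedure}

In this subsection and the next, $n$ is large, $\gamma:=\gamma_n$, and $b:=\gamma n$. By Lemma \ref{asymptotic}, $\gamma\sim1/\ln n$. To match Lemma \ref{upper} we need $\E N_t=b/t$ for all $t\geq2$, and we need all partitions other than hooks to have nearly the same number of parts. A partition has $n-\sum_j(\lambda_j-1)$ parts, so this is a load balancing problem. We solve it with Graham's longest-job-first rule \cite{Gra}. The outcome, in which a very large value stands alone and all other sums are nearly constant, resembles the extremal couplings of Wang and Wang \cite{WW}.

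Put $\nu_t:=b/(t(t+1))$ for $2\leq t<n$, and $\nu_n:=b/n$, so that $\nu_t+\cdots+\nu_n=b/t$. Let $J$ be the least common denominator of the $\nu_t$. Take $J$ machines and, for each $t$, take $J\nu_t$ jobs of {\em size} $t$ and {\em length} $t-1$. The {\em mass} of a set of jobs or machines is its cardinality divided by $J$. The {\em load} of a machine is the total length of its jobs.

Place the jobs in order of nonincreasing size, each on a machine of least current load. Then turn each machine into a partition of $n$ by listing the sizes of its jobs and padding with ones; we check below that the sizes sum to at most $n$. Let $\mu$ be the distribution of the partition of a uniformly random machine.

\begin{lemma}\label{schedule}
For large $n$, the distribution $\mu$ is well defined. With suitable tie breaking it has at most $n$ partitions in its support and is computable in polynomial time. It has the following properties, where all estimates are uniform over the support.
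\begin{enumerate}
\item For $2\leq t\leq n$, the expected number of parts equal to $t$ is $\nu_t$, and $\E N_t=b/t$.
\item There is an integer $h=(1+o(1))b$ such that every partition has $N_1\in\{h,h+1\}$ or is a hook with $N_1<h$.
\item We have $N_t\leq1$ for $t>b$, and $N_t\leq Cb/t$ for $2\leq t\leq b$, where $C$ is an absolute constant. For each fixed $t\geq2$ we have $N_t\leq(1+o(1))b/t$.
\item For each fixed $T\geq2$ there is a set of partitions, called {\em $T$-regular}, that has probability $1-o(1)$ and contains every partition of the support with a part in $(T,b]$. For $s=1,\dots,T$, a $T$-regular partition has at least $(1-o(1))b/(s(s+1))$ parts equal to $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{asymptotic}, $n=b(H_n+o(1))$. So the final average load is
\begin{equation}\label{average}
\sum_{t=2}^n(t-1)\nu_t\ =\ b(H_n-1)\ =\ n-(1+o(1))b\ .
\end{equation}
To run the procedure, keep the machines in classes with identical contents, starting from one class. In each step, give one job to every machine in a class of least load, splitting the class if the jobs of the current size run out. There is at most one split per size, so there are at most $n$ classes. By \eqref{average} the least load is always below $n$, so a machine takes part in at most $n$ steps. Hence there are at most $n^2$ steps, on numbers of polynomial bit length.

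Let {\em time $t$} be the moment when exactly the jobs of size at least $t$ have been placed, and let $\ell_t$ be the least load at that moment. A job {\em starts} at the load of its machine just before it is placed. Thus a job of size $t<n$ starts in $[\ell_{t+1},\ell_t]$. The jobs of size above $b$ have mass less than $1$, so each of them goes to an empty machine. For $t\geq2$ we also write $N_t$ for the number of jobs of size at least $t$ on a machine.

\vskip.2cm\noindent{\em Loads stay close to the least load.}
Let $2\leq u<v\leq n$. The jobs with sizes in $[u,v)$ contribute $b\sum_{t=u}^{v-1}\frac{t-1}{t(t+1)}\geq\frac b3\ln\frac vu$ to the average load, and at most $\ell_u-\ell_v+v$ to any one machine. Therefore
\begin{equation}\label{rise}
\ell_u-\ell_v\ \geq\ \frac b3\ln\frac vu-v\ .
\end{equation}
Put $A:=e^{12}$. A job of size $v$ with $u\leq v\leq2b$ ends at a load of at most $\ell_v+v\leq\ell_u+Au$. The last inequality is clear if $v<Au$, and otherwise \eqref{rise} gives $\ell_u-\ell_v\geq4b-v\geq v$.

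Call a machine {\em tall at time $u$} if its load then exceeds $\ell_u+Au$. The last job of such a machine has size above $2b$, and so is its only job. The jobs of size above $2b$ have mass at most $\frac12$. Hence the machines that are never tall have mass at least $\frac12$.

\vskip.2cm\noindent{\em The number of jobs on a machine.}
Let $2\leq u\leq b$. The jobs with sizes in $[u,2u)$ contribute at most $b$ to the average load. They contribute at least $\ell_u-\ell_{2u}-2Au$ to each machine that is never tall. Thus
\begin{equation}\label{slow}
\ell_u-\ell_{2u}\ \leq\ 2b+2Au\ \leq\ (2+2A)b\ .
\end{equation}
Any machine therefore receives at most $(\ell_u-\ell_{2u})/(u-1)+1\leq(5+4A)b/u$ of these jobs. Sum over $u=t,2t,4t,\dots$ up to $b$, and allow for one job of size above $b$. This proves the first sentence of Part 3 with $C:=11+8A$.

\vskip.2cm\noindent{\em The final loads.}
Put $h:=n-\ell_2-1$. By \eqref{rise}, $\ell_2-\ell_3\to\infty$. So a machine that is not tall at time $3$ later receives a job of length $1$. Any machine that receives such a job ends with load $\ell_2$ or $\ell_2+1$. Hence a machine with final load above $\ell_2+1$ holds a single job.

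By \eqref{average}, $h\geq(1-o(1))b$, and in particular all loads are below $n$. The difference between $n$ and the final load has average $(1+o(1))b$, and it is at least $h$ on machines of mass at least $\frac12$. So $h=O(b)$ and $\ell_2=n-O(b)$. A machine with final load above $\ell_2+1$ thus holds a job of size above $n/2$, and such machines have mass at most $2\gamma$. The same averaging now gives $(1-2\gamma)h\leq(1+o(1))b$. Therefore $h=(1+o(1))b$.

\vskip.2cm\noindent{\em Jobs of bounded size.}
Fix $T$. A bounded number of applications of \eqref{slow} gives $\ell_{T+1}\geq\ell_2-O(b)>n/2$. So the machines that are tall at time $T+1$ have mass at most $2\gamma$. Call all other machines {\em regular}. They include every machine with a job of size in $(T,b]$.

At each time $t\leq T+1$, a regular machine has load in $[\ell_t,\ell_t+A(T+1)]$. For $2\leq s\leq T$ put $\sigma_s:=(\ell_s-\ell_{s+1})/(s-1)$. A regular machine receives $\sigma_s+O(1)$ jobs of size $s$, and no machine receives more than $\sigma_s+1$. The average number is $\nu_s$, so $\sigma_s=(1+o(1))\nu_s$. It follows that $N_t\leq(1+o(1))b/t+Cb/T$ on every machine for $2\leq t\leq T$. Since $T$ is arbitrary, this completes Part 3.

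In particular $N_2\leq(\frac12+o(1))b<h$. On a machine of final load at most $\ell_2+1$, the job sizes therefore sum to at most $\ell_2+1+h=n$. Every other machine holds one job, of size at most $n$. So $\mu$ is well defined, and Part 1 holds by construction. The number of parts is $n$ minus the load, which gives Part 2. Finally, a regular machine receives a job of length $1$, so its partition has at least $h-N_2\geq(\frac12-o(1))b$ parts equal to $1$. The partitions of the regular machines therefore satisfy Part 4.
\end{proof}

\subsection{The analysis}

The distribution $\mu$ was designed for the types $(1,\frac1n)$ and $(t,0)$. We now show that no other type does worse.

\begin{lemma}\label{verify}
For all sufficiently large $n$ we have $\rho(\mu)\geq\gamma_n$.
\end{lemma}
\begin{proof}
By continuity it suffices to prove
\begin{equation}\label{goal}
\E P_\lambda(t,p)\ \geq\ pb/t\qquad\mbox{for }1\leq t\leq n\mbox{ and }0<p\leq t/n\ .
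\end{equation}
Take $h$ and $C$ from Lemma \ref{schedule}. All estimates below are uniform in $p$. Note that $1/h=O(\gamma^2)$.

\vskip.2cm\noindent{\em The case $t=1$.}
For large $n$ we have $1\leq h\leq(n+3)/2$, and \eqref{dual} is an equality on the support of $\mu$. Taking expectations and using $\gamma\leq\gamma_{n,h}$, we get
\begin{equation}\label{one}
\E(1-q^{N_1})\ =\ 1-\frac hn\,q^h-\gamma\sum_{t=2}^n\frac1t\,q^{\min\{h,\,n+1-t\}}\ \geq\ \gamma\ .
\end{equation}
This is \eqref{goal} at $p=1/n$. It extends to smaller $p$, since $1-(1-p)^{N_1}$ is concave in $p$ and vanishes at $0$.

\vskip.2cm\noindent{\em The case $t=2$.}
The selected parts sum to at least $2$ if two or more are selected, or if the only selected part exceeds $1$. Hence
\begin{equation}\label{two}
P_\lambda(2,p)-pN_2\ =\ \Pr[\mathrm{Bin}(N_1,p)\geq2]-pN_2\big(1-(1-p)^{N_1-1}\big)\ .
\end{equation}
We need this to be nonnegative in expectation. For a hook it is nonnegative, because $N_2\leq1$ implies $P_\lambda(2,p)\geq pN_2$. So we condition on $N_1\geq h$, an event of probability $\tau\geq\frac12$.

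The hook with $j<h$ parts has a part equal to $n+1-j$, so its probability is at most $\nu_{n+1-j}$. By \eqref{one},
$$b\ \leq\ \tau n(1-q^{h+1})+\sum_{j=1}^{h-1}j\nu_{n+1-j}\ .$$
The sum is at most $1+O(h^2b/n^2)=O(\gamma^2h)$, and $n(1-q^{h+1})=h\big(1-\frac h{2n}+O(\gamma^2)\big)$. Consequently
$$\E[N_2\mid N_1\geq h]\ \leq\ \frac b{2\tau}\ \leq\ \frac h2\Big(1-\frac\gamma2+o(\gamma)\Big)\ .$$
Put $u:=ph\leq(2+o(1))\gamma$. For $N_1\in\{h,h+1\}$ the Bonferroni inequalities give
\begin{align*}
\Pr[\mathrm{Bin}(N_1,p)\geq2]&\ \geq\ \binom h2p^2-2\binom h3p^3\ \geq\ \frac{u^2}2\Big(1-\frac{2u}3-o(\gamma)\Big)\ ,\\
1-(1-p)^{N_1-1}&\ \leq\ hp-\binom h2p^2+\binom h3p^3\ \leq\ u\Big(1-\frac u2+o(\gamma)\Big)\ .
\end{align*}
The conditional expectation of \eqref{two} is therefore at least
$$\frac{u^2}2\Big(\frac\gamma2-\frac u6-o(\gamma)\Big)\ \geq\ \frac{u^2}2\Big(\frac\gamma6-o(\gamma)\Big)\ \geq\ 0\ .$$

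\vskip.2cm\noindent{\em A reduction for $t\geq3$.}
Put $\xi:=pb/t\leq\gamma$. Some part of size at least $t$ is selected with probability at least $\E[pN_t-\binom{N_t}2p^2]=\xi-p^2\E\binom{N_t}2$. Let $G$ be the probability, over $\lambda$ and the selection, that no such part is selected but the selected parts still sum to at least $t$. It suffices to show that
\begin{equation}\label{gain}
G\ \geq\ p^2\,\E\binom{N_t}2\ .
\end{equation}
For $t>b$ the right side is zero. For the other $t$, fix an integer $T$ with $H_{T+1}-1\geq4C^2$.

\vskip.2cm\noindent{\em The case $3\leq t\leq2T+1$.}
By Part 3 of Lemma \ref{schedule}, the right side of \eqref{gain} is at most $(1+o(1))\frac{p^2b^2}{2t^2}$. A given pair of parts is exactly the set of selected parts with probability at least $p^2(1-p(h+1))=(1-o(1))p^2$. Counting pairs in the $2T$-regular partitions gives $G\geq(1-o(1))\frac{p^2b^2}2W_t$, where
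$$W_t\ :=\ \sum_{r=1}^{t-1}\ \sum_{s=t-r}^{t-1}\frac1{r(r+1)s(s+1)}
\ =\ \sum_{r=1}^{t-1}\frac1{t(r+1)(t-r)}\ =\ \frac{H_t+H_{t-1}-1}{t(t+1)}\ .$$
Since $H_{t-1}>1$, the last numerator exceeds $1+\frac1t$, and so $W_t>1/t^2$. This case has boundedly many values of $t$, so \eqref{gain} holds for all of them when $n$ is large.

\vskip.2cm\noindent{\em The case $2T+2\leq t\leq b$.}
Now the right side of \eqref{gain} is at most $C^2\xi^2/2$. Put $g:=\lfloor t/2\rfloor>T$. Suppose $\lambda$ has a part equal to $t-j$ with $1\leq j\leq g$. As $N_{t-g}\leq2Cb/t$, this part is the only selected part of size at least $t-g$ with probability at least $p(1-2C\xi)\geq p/2$.

This event is independent of the selection among the parts of size at most $T$. Moreover, $\lambda$ is $T$-regular, since $t-j\in(T,b]$. So the sum of its selected parts of size at most $T$ stochastically dominates
$$Z\ :=\ \sum_{s=1}^Ts\cdot\mathrm{Bin}\Big(\Big\lceil\frac b{2s(s+1)}\Big\rceil,\,p\Big)\ ,$$
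where the binomial variables are independent. The events belonging to different parts of sizes in $[t-g,t)$ are disjoint, and $\nu_{t-j}\geq b/t^2$. Hence
$$G\ \geq\ \sum_{j=1}^g\nu_{t-j}\,\frac p2\,\Pr[Z\geq j]\ \geq\ \frac{pb}{2t^2}\,\E\min\{Z,g\}\ .$$
For large $n$ the mean $z:=\E Z$ satisfies
$$\frac{pb}2(H_{T+1}-1)\ \leq\ z\ \leq\ pbT\ \leq\ \gamma tT\ \leq\ g\ .$$
Thus $\E Z^2\leq z^2+Tz\leq2gz$. Since $\min\{Z,g\}\geq Z-Z^2/(4g)$, we get $\E\min\{Z,g\}\geq z/2$. Therefore $G\geq\xi^2(H_{T+1}-1)/8\geq C^2\xi^2/2$, which proves \eqref{gain}.
\end{proof}

The main theorem follows by putting the lemmas together.

\begin{theorem}\label{main}
For any $c\in\Z^{d\times n}$ and any independence system $S\subseteq\{0,1\}^d$ given by a linear optimization oracle, one can compute a matrix $y\in S^n$ with
$$c\sh y\ \geq\ \alpha_n\cdot\OPT\ ,$$
deterministically and in time polynomial in $d$, $n$ and the bit length of $c$. For no $n$ does a polynomial time algorithm, even a randomized one, achieve a larger ratio. There is an absolute constant $n_0$ such that $\alpha_n=\gamma_n$ for all $n\geq n_0$. In particular,
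$$\frac1{\alpha_n}\ =\ H_n+\frac1{2H_n}+O\Big(\frac1{H_n^2}\Big)\ .$$
\end{theorem}
\begin{proof}
Choose $n_0$ so that Lemmas \ref{schedule} and \ref{verify} apply for $n\geq n_0$. For such $n$, Lemmas \ref{upper} and \ref{verify} give $\gamma_n\leq\rho(\mu)\leq\alpha_n\leq\gamma_n$. We run the scheduling procedure and apply Lemma \ref{round} to the support of $\mu$. For $n<n_0$ we apply Lemma \ref{round} to the list of all partitions of $n$, whose length is bounded by an absolute constant. In both cases the ratio is $\alpha_n$. Optimality is Part 1 of Theorem \ref{hardness}, and the expansion is Lemma \ref{asymptotic}.
\end{proof}

\section{Exact ratios for small values of $n$}\label{small}

For $n\leq5$ an optimal distribution can be found among the hooks.

\begin{lemma}\label{hooks}
If $2\leq n\leq5$ and $\gamma_{n,n-1}\leq2/n$, then $\alpha_n=\gamma_n=\gamma_{n,n-1}$.
\end{lemma}
\begin{proof}
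Put $h:=n-1\leq(n+3)/2$ and $\gamma:=\gamma_{n,h}$. By the hypothesis there is a distribution $\mu$ on hooks under which the largest part is at least $t$ with probability $\gamma n/t$, for $t=2,\dots,n$. Selecting this part shows that $\E P_\lambda(t,p)\geq\gamma np/t$ for $t\geq2$. Every hook gives equality in \eqref{dual}, so $\E(1-q^{N_1})=\gamma$. By concavity in $p$ this covers all types with $t=1$. Hence $\gamma\leq\rho(\mu)\leq\alpha_n\leq\gamma_n\leq\gamma$.
\end{proof}

\begin{theorem}
The optimal approximation ratios for $n=2,3,4,5$ are
$$\alpha_2=\frac35\ ,\qquad\alpha_3=\frac{19}{39}\ ,\qquad\alpha_4=\frac{25}{58}\ ,\qquad\alpha_5=\frac{573}{1445}\ .$$
\end{theorem}
\begin{proof}
By \eqref{formula}, the values of $\gamma_{n,n-1}$ are
$$\frac{3/4}{5/4}\ ,\qquad\frac{19/27}{13/9}\ ,\qquad\frac{175/256}{203/128}\ ,\qquad\frac{2101/3125}{3179/1875}\ .$$
These reduce to the stated fractions. Each is at most $2/n$, so Lemma \ref{hooks} applies.
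\end{proof}

Thus the ratio $\frac35$ of \cite{KLMO} for $n=2$ is optimal. Their ratios for $n=3$ and $n=4$, about $0.452$ and $0.392$, rise to about $0.487$ and $0.431$, and can rise no further.

\section{Remarks}\label{remarks}

The algorithm of Theorem \ref{main} is optimal for every $n$, but we have proved the identity $\alpha_n=\gamma_n$ only for $n\leq5$ and $n\geq n_0$. In between we have proved $\alpha_n\leq\gamma_n$, and we conjecture equality. Our estimates give a very large $n_0$, and hence a very large constant in the running time. For moderate $n$ one can simply round with each of the $e^{O(\sqrt n)}$ partitions.

Theorem \ref{hardness} concerns the oracle model, and does not exclude better ratios for particular systems. For $k$-systems, the best ratio valid for all $n$ lies between $1/(k+2)$ and $1/k$. We do not know its exact value, even for matroids.

\end{document}
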